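# Curvature-Weighted Noise Without a Hessian: Beating the Classical SGD Floor on General Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

With isotropic gradient noise, SGD minimises a $\mu$-strongly convex function on $\mathbb R^d$ to error of order $d\sigma^2/(\mu T)$. Hamza and Goel propose weighting the noise by the inverse Hessian, which would gain a factor $\rho=d/(\mu\operatorname{tr}H^{-1})$. Their analysis covers diagonal quadratics, and they name stale curvature estimates as the obstacle to going further.

We prove that curvature can be exploited on every smooth strongly convex loss, however fast its Hessian changes. Our method evaluates each sample once and never estimates a Hessian. It gains a factor $\sqrt\rho$, up to a logarithm, for every spectrum. For log-spaced spectra it gains the full factor $\rho$, up to a logarithm of $\rho$. For convex losses with at most $k$ flat directions at each point, it attains the minimax rate, which we show is $\Theta(\sigma D\sqrt{k/T})$ at initial distance $D$. In contrast, SGD gains nothing in the worst case, whatever its schedule, diversity-based modulation or averaging.

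The results concern convex losses and require a polynomial burn-in. For general spectra, whether $\sqrt\rho$ can be raised to $\rho$ remains open.

## 1 Introduction

The classical error bound for stochastic optimisation charges all $d$ directions as if they had the smallest curvature $\mu$. On a quadratic the true cost is $\sigma^2\operatorname{tr}H^{-1}/T$, which can be $d$ times smaller. Hamza and Goel (2026) turn this observation into a mini-batch statistic, *Curvature-Weighted Gradient Diversity* (CWGD). They leave two questions open. How much of the ratio $\rho$ between the two bounds can an optimiser recover? And can any of it be recovered when the Hessian moves?

The second question is the harder one. A Hessian measured at one point need not describe a nearby point. Iterate averaging avoids measuring it, but relies on a linearisation around the minimiser. Neither approach has a uniform guarantee unless the variation of the Hessian is controlled.

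Our method uses the gradient noise itself. Constant-step SGD with isotropic noise approximately samples a Gibbs distribution. The mean of that distribution, viewed as a function of a linear tilt, is a mirror map adapted to the loss. The Brascamp–Lieb inequality bounds the sensitivity of this map to noise by a damped form of CWGD, with no assumption on third derivatives. We run accelerated mirror descent with this map, and a second, colder SGD chain supplies the gradients.

**Contributions.**

1. We prove a bound in which a CWGD-based count of flat directions replaces the dimension, up to a tunable remainder (Theorem 4.1). It is uniform over smooth strongly convex losses.
2. We deduce a gain of $\sqrt\rho/\log(e\rho)$ for every spectrum, and an improvement for losses that are strongly convex in an unknown norm (Corollary 4.2).
3. We determine the minimax rate up to $\log(e\rho)$ for log-spaced spectra, and up to constants for losses with few flat directions (Corollaries 4.3 and 4.4).
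4. We show that scheduled and averaged SGD, including CWGD-Cosine, stays at the classical floor (Theorem 5.1). It can be worse than our method by a factor of order $d$.
5. We use within-batch gradient differences to extend the upper bounds to non-Gaussian, state-dependent noise (Proposition 5.2).

**What this paper does not claim.** The contribution is theoretical, and we report no experiments. For one fixed, sufficiently regular loss, averaged SGD is already optimal as $T\to\infty$. Our bounds concern the worst case at each $T$, where the Hessian may vary on the scale of the noise.

## 2 Background and Related Work

### 2.1 SGD convergence

The rate $d\sigma^2/(\mu T)$ is attained by averaged SGD and by accelerated methods (Rakhlin et al., 2012; Ghadimi and Lan, 2013). Without strong convexity the rate is $\sigma D\sqrt{d/T}$. Both are optimal when nothing else is known (Nemirovski and Yudin, 1983). On quadratics, suitable schedules come within a logarithm of the curvature-weighted rate (Ge et al., 2019; Pan et al., 2022).

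### 2.2 Curvature-dependent rates beyond quadratics

Averaging attains the curvature-weighted rate asymptotically (Polyak and Juditsky, 1992). Finite-sample guarantees of this kind are due to Bach and Moulines (2011), Frostig et al. (2015), Li et al. (2022) and Jiang and Pananjady (2026). Their sharp bounds on the objective need a Lipschitz Hessian or self-concordance, and the last three evaluate each sample at two points. Vary et al. (2026) study preconditioned SGD with curvature measured against a fixed matrix.

Zhu et al. (2016) adapt to the unknown shape of a convex function in one dimension and leave higher dimensions open. We know of no earlier bound that improves on $d\sigma^2/(\mu T)$ from a pointwise spectral condition alone, with one evaluation per sample.

### 2.3 Gibbs distributions in optimisation

Several of our ingredients are known.

- The smoothed objective computed by our cold chain is the local entropy of Entropy-SGD (Chaudhari et al., 2017).
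- Log-partition functions serve as mirror potentials in continuous exponential weights (Hazan et al., 2007) and in the entropic barrier (Bubeck and Eldan, 2015). The shrinking argument in Lemma A.1 comes from that literature.
- Chewi et al. (2020) use a potential as its own mirror map for sampling. They also rely on Brascamp–Lieb, and they need the Hessian.
- Our outer loop is accelerated dual averaging (Nesterov, 2005; Tseng, 2008).
- Correcting injected noise with an estimated gradient covariance appears in Ahn et al. (2012).

The new step is to build the mirror map from the unknown loss, at a sample cost below what the map saves.

## 3 Curvature-Weighted Noise on a General Loss

### 3.1 Definition

Let $f\in C^2(\mathbb R^d)$ have Hessian $H(x)$ with $\mu I\preceq H(x)\preceq LI$. Write $\kappa=L/\mu$, $x^*$ for the minimiser, $f^*=f(x^*)$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes universal constants.

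A query at $x$ returns $\nabla f(x)+\xi$ with fresh noise $\xi$. The budget $T$ counts individual queries. We consider two noise models.

- **(G)** $\xi\sim\mathcal N(0,\sigma^2I)$, the model of Hamza and Goel.
- **(M)** The law of $\xi$ may depend measurably on $x$. It has mean zero, covariance at most $\sigma^2I$, and $\mathbb E|\xi|^4\le\beta\sigma^4$.

A mini-batch $g_1,\dots,g_b$ has mean $\bar g$ and sample covariance
$$\hat\Sigma=\frac1{b(b-1)}\sum_{i<j}(g_i-g_j)(g_i-g_j)^\top .$$
Its CWGD is $2\operatorname{tr}(H^{-1}\hat\Sigma)$. If $H$ is damped to $H+\gamma I$, the expectation under (G) is $2\sigma^2\operatorname{tr}(H+\gamma I)^{-1}$. We normalise this quantity so that it counts directions.

**Definition 3.1 (Flat dimension).** With $\lambda_1(x)\le\dots\le\lambda_d(x)$ the eigenvalues of $H(x)$, let
$$N(\gamma)=\sup_x\ \gamma\operatorname{tr}\big(H(x)+\gamma I\big)^{-1}=\sup_x\sum_{i=1}^d\frac{\gamma}{\gamma+\lambda_i(x)} .$$

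**Remark 3.2.** Roughly, $N(\gamma)$ counts the eigenvalues below $\gamma$. It places no restriction on the eigenvectors or on how fast $H$ changes. It satisfies $N(a\gamma)\le aN(\gamma)$ for $a\ge1$.

### 3.2 Connection to the standard noise bound

Let $\tau\le d/\mu$ be an upper bound on $\sup_x\operatorname{tr}H(x)^{-1}$, and put
$$\rho=\frac{d}{\mu\tau}\ge1 .$$
Then $N(\gamma)\le\gamma\tau$. The following standard argument shows that $\rho$ is the most one can hope to gain.

**Proposition 3.3 (Statistical limit).** Assume (G). Fix $H=\operatorname{diag}(\lambda_i)\succ0$ and $S\subseteq\{1,\dots,d\}$. Consider the losses $\frac12(x-u)^\top H(x-u)$ with $u_i=\pm\sigma/(\lambda_i\sqrt T)$ for $i\in S$ and $u_i=0$ otherwise. On one of them, any given algorithm has expected error at least
$$0.07\,\frac{\sigma^2}{T}\sum_{i\in S}\frac1{\lambda_i}.$$

*Proof.* Draw the signs independently and uniformly. Every query is equivalent to observing $Hu+\xi$. Recovering one sign is therefore a test of $\mathcal N(1,1)$ against $\mathcal N(-1,1)$, which fails with probability above $0.15$. A wrong sign in coordinate $i$ costs at least $\lambda_iu_i^2/2=\sigma^2/(2\lambda_iT)$. ∎

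## 4 Main Theoretical Result

**Theorem 4.1 (A curvature-weighted floor for general convex losses).** Assume (G) or (M). For every integer $n\ge2$, Algorithm 1 makes at most $T$ queries and returns $\hat x$ with
$$\mathbb Ef(\hat x)-f^*\le
\underbrace{4^{-\lfloor T/Q\rfloor}\big(f(x_0)-f^*\big)}_{\text{contraction}}
+\underbrace{\frac{C\sigma^2}{\mu T}\Big[N(\mu n\log n)+\frac{d\log n}{n}\Big]}_{\text{residual floor}} .$$
Here $Q\le Cb_0\kappa n^{10}$. Under (G), $b_0=1$. Under (M), $b_0$ depends only on $d$, $\beta$ and $n$.

*Proof.* Appendix A gives the full argument, which has four parts.

1. SGD on $f+\frac\gamma2|\cdot-c|^2$ estimates a Gibbs mean. As a function of $c$, this mean is the gradient of a convex potential whose Hessian has trace at most $N(\gamma)$.
2. With $\gamma=n^2\mu$, this gives gradients of a smooth surrogate for $f$. Acceleration needs only $O(n)$ of them per stage.
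3. With $\gamma\asymp\mu n\log n$, it gives a mirror map under which noise is charged $N(\gamma)$ instead of $d$.
4. Each Gibbs distribution adds an entropy error that is paid once per stage. Together these contribute $d\log n/n$. ∎

**Corollary 4.2 (Every spectrum).** With $n=\lceil\sqrt\rho\rceil+1$, the floor is at most
$$C\,\frac{d\sigma^2}{\mu T}\cdot\frac{\log(e\rho)}{\sqrt\rho}.$$
In particular, suppose $f$ is $\mu$-strongly convex in a norm $\|\cdot\|_X\ge|\cdot|$. Let $\omega=\mathbb E\|G\|_{X^*}^2$, where $G$ is standard Gaussian and $\|\cdot\|_{X^*}$ is the dual norm. Then the floor is at most $C\sigma^2\sqrt{d\omega}\log(ed/\omega)/(\mu T)$. The algorithm needs the number $\omega$ but not the norm.

*Proof.* Use $N(\mu n\log n)\le dn\log n/\rho$. For the second claim,
$$G^\top H^{-1}G=\sup_v\{2\langle G,v\rangle-v^\top Hv\}\le\|G\|_{X^*}^2/\mu,$$
so we may take $\tau=\omega/\mu$. ∎

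For the $\ell_1$ norm in an unknown orthonormal basis, this replaces $d$ by $\sqrt d\log^{3/2}(2d)$.

**Corollary 4.3 (Log-spaced spectra).** Let $d\ge2$ and $2\le\chi\le\kappa$. Suppose $\lambda_i(x)\ge\mu\chi^{(i-1)/(d-1)}$ for all $i$ and $x$, and define $\rho$ by $d/\rho=\sum_i\chi^{-(i-1)/(d-1)}$. With $n=\lceil\rho\rceil+1$, the floor is at most
$$C\,\frac{d\sigma^2}{\mu T}\cdot\frac{\log(e\rho)}{\rho}.$$
This is optimal up to the factor $\log(e\rho)$.

*Proof.* Comparing sums with integrals gives
$$\frac d\rho\ge\max\Big\{1,\frac{d-1}{2\log\chi}\Big\},\qquad N(a\mu)\le1+\frac{d-1}{\log\chi}\log(1+a).$$
So both terms in the bracket of Theorem 4.1 are at most $Cd\log(e\rho)/\rho$. Proposition 3.3 gives the lower bound. ∎

These are the spectra studied by Hamza and Goel. For large $d$ they have $\rho\approx\log\chi/(1-1/\chi)$. This agrees with the values tabulated in that paper, although its text states a faster growth rate.

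**Corollary 4.4 (Few flat directions).** Let $1\le k\le d$ and $0<\lambda\le L$. Suppose that at every point at most $k$ eigenvalues of $H(x)$ are below $\lambda$.

(a) If $\lambda/\mu\ge(d/k)^2\log^2(2d/k)$, a suitable $n$ gives a floor of at most $Ck\sigma^2/(\mu T)$. This is optimal up to a constant.

(b) Drop strong convexity, and assume only that $f$ is convex with a minimiser within distance $D$ of $x_0$. For all $T$ above a threshold depending only on the class parameters, the minimax error under (G) lies between
$$0.07\,\sigma D\sqrt{k/T}\qquad\text{and}\qquad C\sigma D\sqrt{k/T}.$$
The upper bound also holds under (M).

*Proof.* For (a), use $N(\gamma)\le k+d\gamma/\lambda$ and $n=\lceil(d/k)\log(2d/k)\rceil+1$.

For (b), apply (a) to $f+\frac\mu2|\cdot-x_0|^2$ with $\mu=\sigma\sqrt{k/T}/D$. The gap condition holds for large $T$, and the regulariser costs at most $\mu D^2/2$. The initial error is at most $LD^2/2$ and $Q=O(\sqrt T)$, so the contraction term is $o(T^{-1/2})$.

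Both lower bounds follow from Proposition 3.3 with $S=\{1,\dots,k\}$, eigenvalues $\mu$ on $S$ and $L$ elsewhere. In (b) this choice gives $|u|=D$. ∎

**Remark 4.5 (What is tight and what is not).** The table lists the coefficient of $\sigma^2/(\mu T)$, up to constants. Only the first row leaves a polynomial gap.

| Spectrum at every point | Classical bound | This paper | Lower bound |
|---|---|---|---|
| $\operatorname{tr}H^{-1}\le d/(\mu\rho)$ | $d$ | $d\log(e\rho)/\sqrt\rho$ | $d/\rho$ |
| Log-spaced | $d$ | $d\log(e\rho)/\rho$ | $d/\rho$ |
| $k$ flat directions, with a gap | $d$ | $k$ | $k$ |

## 5 Two-Temperature Descent: Algorithm and Estimator

### 5.1 Why a schedule is not enough

Large steps make SGD fluctuate in the curved directions, and these fluctuations can hide the slope along a flat direction. Small steps reveal the slope but cannot travel far. The next theorem shows that no schedule resolves this conflict.

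**Theorem 5.1 (SGD gains nothing).** Assume (G), with $d\ge3$, $\lambda\ge6\mu$ and $L=3\lambda$. Let $M=\operatorname{diag}(\mu,\lambda,\dots,\lambda)$. For every $T$ there is a smooth $f$ with $M\preceq H(x)\preceq3M$ and $f(0)-f^*\le d\sigma^2/(2\mu T)$ for which the following holds.

Run SGD from $0$ with any deterministic batch sizes of total at most $T$ and any step sizes in $[0,1/(2L)]$. Let $\hat x$ be any convex combination of the iterates. The steps and weights may depend on $f$, on within-batch gradient differences and on independent randomness. Then
$$\mathbb Ef(\hat x)-f^*\ge10^{-5}\,\frac{(d-1)\sigma^2}{\mu T}.$$

The proof is in Appendix B. The theorem covers CWGD-Cosine, whose steps depend only on within-batch differences and an initial Hutchinson estimate.

This loss has one flat direction. When $\lambda/\mu\ge d^2\log^2(2d)$, Corollary 4.4(a) gives error $C\sigma^2/(\mu T)$ after burn-in, which is smaller by a factor of order $d$. Taking $\mu=\sigma\sqrt{d/T}/D$ shows likewise that SGD remains at order $\sigma D\sqrt{d/T}$ on the class of Corollary 4.4(b) with $L=3\lambda$.

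### 5.2 Making the noise isotropic

Under (G), set $\hat g=\bar g$. Under (M), use the within-batch diversity to complete the noise:
$$\hat g=\bar g+b^{-1/2}\,(\sigma^2I-\hat\Sigma)_+^{1/2}\,G .$$
Here $G$ is an independent standard Gaussian, and $(\cdot)_+$ sets negative eigenvalues to zero. In both cases $\hat g$ is unbiased. Write $W_2$ for the quadratic Wasserstein distance.

**Proposition 5.2.** For every $\varepsilon>0$ there is an integer $b_0$ such that, for all $b\ge b_0$ and all $x$, the law of $\sqrt b\,(\hat g-\nabla f(x))/\sigma$ is within $\varepsilon$ of $\mathcal N(0,I)$ in $W_2$. Under (G), $b_0=1$. Under (M), $b_0$ depends only on $d$, $\beta$ and $\varepsilon$.

*Proof.* Only (M) needs an argument. Scale to $\sigma=1$, and suppose the claim fails along a sequence of admissible laws with $b\to\infty$. Pass to a subsequence whose covariances converge to some $\Sigma\preceq I$.

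By Lyapunov's central limit theorem, $\sqrt b(\bar g-\nabla f)$ converges in law to $\mathcal N(0,\Sigma)$. The fourth-moment bound gives $\hat\Sigma\to\Sigma$ in probability. Hence $\sqrt b(\hat g-\nabla f)$ converges in law to $\mathcal N(0,I)$. By bounded convergence, its second moment tends to $\operatorname{tr}\Sigma+\operatorname{tr}(I-\Sigma)=d$. These two facts imply convergence in $W_2$, a contradiction. ∎

### 5.3 The Gibbs-mean estimator

Let $c_0\le1/2$ be a small universal constant, fixed in Appendix A. Put
$$\varepsilon=c_0n^{-4},\qquad \ell=\log(1/\varepsilon^2),$$
and take $b_0$ from Proposition 5.2. For a centre $c$, a spring constant $\gamma$ and a noise scale $s$, define
$$\theta=\frac{s^2}\gamma,\qquad\eta=\frac{\varepsilon^2}{L+\gamma},\qquad K=\Big\lceil\frac{\ell}{\eta\gamma}\Big\rceil,\qquad b=\max\Big\{b_0,\Big\lceil\frac{\eta\sigma^2}{2\theta}\Big\rceil\Big\}.$$
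The routine $\mathrm{Mean}(c;\gamma,s)$ starts at $X_0=c$ and takes $2K$ steps
$$X_{j+1}=X_j-\eta\big[\hat g(X_j)+\gamma(X_j-c)\big]+\sqrt{2\eta\theta-\eta^2\sigma^2/b}\;\tilde G_j ,$$
with batches of size $b$ and fresh standard Gaussians $\tilde G_j$. It returns the average of $X_K,\dots,X_{2K-1}$. We call $\theta$ its temperature.

### 5.4 Full algorithm

> **Algorithm 1: Two-Temperature Descent**
>
> **Input:** $x_0$, $\mu$, $L$, $\sigma$, $T$, $n$ (and $\beta$ under (M)).
>
> Set $\gamma_1=n^2\mu$, $\gamma_2=n\ell\mu$, $J=32n$, $Q=1040\,n\ell\kappa b_0/\varepsilon^2$ and $x=x_0$.
>
> **For** $i=\lfloor T/Q\rfloor,\dots,2,1$, run one stage:
>
> 1. Set $s=i\sigma\sqrt{520\,n\ell/T}$, $p_0=x$ and $w_0=Z_0=\mathrm{Mean}(p_0;\gamma_2,s)$.
> 2. For $t=1,\dots,J$, with $\alpha_t=2/(t+1)$:
>    - $y_t=(1-\alpha_t)w_{t-1}+\alpha_tZ_{t-1}$
>    - $p_t=p_{t-1}+\frac t8\big[\mathrm{Mean}(y_t;\gamma_1,s)-y_t\big]$ (cold chain)
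>    - $Z_t=\mathrm{Mean}(p_t;\gamma_2,s)$ (hot chain)
>    - $w_t=(1-\alpha_t)w_{t-1}+\alpha_tZ_t$
> 3. Set $x=\mathrm{Mean}(w_J;\gamma_1,s)$.
>
> **Return** $\hat x=x$.

**Computational cost.** One call to Mean uses
$$2Kb\le\frac{4\ell}{\eta\gamma}\Big(b_0+\frac{\eta\sigma^2}{2\theta}\Big)\le\frac{8\ell\kappa b_0}{\varepsilon^2}+\frac{2\ell\sigma^2}{s^2}$$
queries. A stage makes $2J+2\le65n$ calls, so stage $i$ uses at most $Q/2+T/(4i^2)$ queries. The total is at most $T$. Under (G), the method stores a constant number of vectors and takes $O(d)$ operations per query.

## 6 Limitations

**1. The gap for general spectra.** Under the trace condition alone, we show only that the best gain lies between $\sqrt\rho/\log(e\rho)$ and $\rho$, up to constants.

**2. Global assumptions.** The loss must be convex, and $N(\gamma)$ is a supremum over all points. We say nothing about nonconvex training.

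**3. Burn-in and tuning.** We have not optimised the factor $n^{10}$ in $Q$, and $b_0$ is not explicit under (M). Choosing $n$ well requires a bound such as $\tau$ or $k$.

**4. Anisotropic noise.** Under (M) the bound uses the largest noise variance in any direction. It can be worse than the classical bound when the noise occupies few directions.

## 7 Discussion

The same noise-induced bias appears in both of our theorems. In Theorem 5.1 it prevents SGD from reaching the minimiser. In Theorem 4.1 the hot chain has this bias too, but it only supplies the geometry. Its target is exactly the gradient of a convex function, so the bias changes the mirror map and does not accumulate under acceleration. This also explains why staleness does not arise: every call evaluates one fixed nonlinear map, and no curvature information is stored.

CWGD enters in two places. Its damped expectation bounds the response of the mirror map to noise. The gradient differences from which it is built make general noise isotropic.

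## 8 Conclusion

Curvature reduces the cost of gradient noise on general convex losses, with no control on how the Hessian changes. Two SGD chains recover a factor $\sqrt\rho$ for every spectrum, up to a logarithm. They recover nearly the full factor for log-spaced spectra, and all of it, up to a constant, for losses with a few well-separated flat directions. Step-size schedules and averaging recover none of it in the worst case. The exact minimax rate under the trace condition alone is the main open problem.

## Appendix A: Complete Proof of Theorem 4.1

Write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. We use three published results. In the first two, $\pi\propto e^{-U}$ with $U\in C^2$ and $0\prec aI\preceq\nabla^2U\preceq a'I$.

- **(BL)** Brascamp and Lieb (1976): $\operatorname{Cov}(\pi)\preceq\mathbb E_\pi(\nabla^2U)^{-1}$.
- **(DMM)** Durmus et al. (2019, Theorem 9): for $h\le1/a'$, the laws $\nu_j$ of the chain $X_{j+1}=X_j-h\nabla U(X_j)+\sqrt{2h}\,G_j$ satisfy
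$$W_2^2(\nu_j,\pi)\le(1-ah)^jW_2^2(\nu_0,\pi)+2a'hd/a .$$
- **(MP)** The Maurey–Pisier inequality (Pisier, 1986): for a Lipschitz $C^1$ map $\Lambda$ with Jacobian $\Lambda'$, a convex $\varphi$, and independent standard Gaussians $G,G'$,
$$\mathbb E\varphi\big(\Lambda(G)-\mathbb E\Lambda(G)\big)\le\mathbb E\varphi\big(\tfrac\pi2\Lambda'(G)G'\big).$$

### A.1 Gibbs means

Fix $\gamma,\theta>0$. Let $U_c=f+\frac\gamma2|\cdot-c|^2$ and $\pi_c\propto e^{-U_c/\theta}$, and let $m(c)$ be the mean of $\pi_c$. Define
$$F(c)=-\theta\log\int e^{-U_c/\theta},\qquad\Psi(c)=\frac{|c|^2}2-\frac{F(c)}\gamma,\qquad r(c)^2=|c-x^*|^2+\frac{2\theta d}\gamma ,$$
and $F^*=\inf F$.

**Lemma A.1.** Let $Y\sim\pi_c$.

(a) $\Psi$ is convex and $1$-smooth, with $\nabla\Psi=m$ and $\operatorname{tr}\nabla^2\Psi\le N(\gamma)$. Also $\operatorname{tr}\operatorname{Cov}(Y)\le\theta N(\gamma)/\gamma$. The function $F$ is strongly convex and $\gamma$-smooth, with $\nabla F(c)=\gamma(c-m(c))$.

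(b) $\mathbb E|Y-c|^2+\mathbb E|Y-x^*|^2\le r(c)^2$.

(c) $\mathbb EU_c(Y)-f^*\le2(F(c)-F^*)+2\theta d$.

(d) Let $v\in\mathbb R^d$, $\delta\in(0,1]$ and $u=(1-\delta)v+\delta m(c)$. For every $c'$,
$$\Psi(c)-\Psi(c')-\langle c-c',u\rangle\le\frac{|v-c|^2}2+\frac{f(v)-f^*+\theta d\log(1/\delta)}\gamma .$$

*Proof.* (a) Differentiating under the integral gives $\nabla\Psi=m$ and $\nabla^2\Psi=\frac\gamma\theta\operatorname{Cov}(Y)$. By (BL),
$$0\preceq\nabla^2\Psi\preceq\gamma\,\mathbb E\big(H(Y)+\gamma I\big)^{-1}\preceq\frac\gamma{\gamma+\mu}I .$$
Since $\nabla^2F=\gamma(I-\nabla^2\Psi)$, all the claims follow.

(b) Integration by parts gives $\mathbb E\langle\nabla U_c(Y),Y-x^*\rangle=\theta d$. As $\langle\nabla f(Y),Y-x^*\rangle\ge0$, we get $\mathbb E\langle Y-c,Y-x^*\rangle\le\theta d/\gamma$. Now use
$$2\langle Y-c,Y-x^*\rangle=|Y-c|^2+|Y-x^*|^2-|c-x^*|^2 .$$

For (c) and (d), put $Y'=(1-\delta)v+\delta Y$. A change of variables gives
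$$e^{-F(c')/\theta}=\delta^de^{-F(c)/\theta}\,\mathbb E\,e^{(U_c(Y)-U_{c'}(Y'))/\theta}.$$
By Jensen's inequality,
$$F(c')\le F(c)+\mathbb EU_{c'}(Y')-\mathbb EU_c(Y)+\theta d\log(1/\delta).\tag{1}$$

(c) Take $v=x^*$, $\delta=1/2$ and $c'=(x^*+c)/2$. Convexity gives $U_{c'}(Y')-f^*\le\frac12(U_c(Y)-f^*)$. Insert this in (1) and use $F(c')\ge F^*$.

(d) Since $\mathbb EY'=u$,
$$\mathbb EU_{c'}(Y')=\mathbb EU_c(Y')+\gamma\langle c-c',u\rangle+\tfrac\gamma2(|c'|^2-|c|^2).$$
Convexity and $U_c\ge f^*$ give $\mathbb EU_c(Y')-\mathbb EU_c(Y)\le U_c(v)-f^*$. Insert both in (1) and divide by $\gamma$. ∎

### A.2 The estimator

**Lemma A.2.** Let $\bar X=\mathrm{Mean}(c;\gamma,s)$. On an enlarged probability space, $\bar X=m(c)+\zeta+e$ with the following properties.

(a) $\mathbb E\zeta=0$, and for every convex $\varphi\in C^2$ with bounded Hessian,
$$\mathbb E\varphi(\zeta)\le\varphi(0)+\frac{5\theta}{\gamma\ell}\sup\operatorname{tr}\nabla^2\varphi .$$

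(b) $\|e\|\le3\varepsilon r(c)$ and $\|\bar X-m(c)\|\le\sqrt{\theta N(\gamma)/\gamma}+3\varepsilon r(c)$.

(c) $\mathbb Ef(\bar X)-f^*\le4(F(c)-F^*)+20\theta d$.

*Proof.* Write $X_{j+1}=X_j-\eta\nabla U_c(X_j)+\Xi_j$. Given the past, $\Xi_j$ is centred. By Proposition 5.2 and the choice of $b$, its conditional law is within $\varepsilon\sqrt{2\eta\theta}$ of $\mathcal N(0,2\eta\theta I)$ in $W_2$. In particular, $\mathbb E|\Xi_j|^2\le8\eta\theta d$.

Couple optimally at each step; the couplings can be chosen measurably (Villani, 2009, Corollary 5.22). This gives standard Gaussians $G_j$, each independent of the past, with $\|\Xi_j-\sqrt{2\eta\theta}\,G_j\|^2\le2\varepsilon^2\eta\theta$. Let $X_j'$ be the chain started at $c$ and driven by $\sqrt{2\eta\theta}\,G_j$, and let $\bar X'$ be its output.

The map $x\mapsto x-\eta\nabla U_c(x)$ is $(1-\eta\gamma)$-Lipschitz, and the difference of the two noises is conditionally centred. Hence
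$$\|X_{j+1}-X_{j+1}'\|^2\le(1-\eta\gamma)\|X_j-X_j'\|^2+2\varepsilon^2\eta\theta ,$$
and so $\|\bar X-\bar X'\|\le\varepsilon r(c)$. Define
$$\zeta=\bar X'-\mathbb E\bar X',\qquad e=(\bar X-\bar X')+(\mathbb E\bar X'-m(c)).$$

(a) Changing one $G_j$ by $v$ moves $\bar X'$ by at most $\sqrt{2\eta\theta}\,|v|/(K\eta\gamma)$. By Cauchy–Schwarz, $\bar X'$ is a $C^1$ function of $(G_0,\dots,G_{2K-1})$ with squared Lipschitz constant at most $4\theta/(K\eta\gamma^2)\le4\theta/(\gamma\ell)$.

For a centred Gaussian $Y$ with covariance $\Gamma\preceq aI$, the heat equation gives
$$\mathbb E\varphi(Y)-\varphi(0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Gamma\,\nabla^2\varphi(\sqrt h\,Y)\big)\,dh\le\frac a2\sup\operatorname{tr}\nabla^2\varphi .$$
Apply this to the right side of (MP), conditionally on $G$, with $a=\pi^2\theta/(\gamma\ell)$. The claim follows from $\pi^2/2<5$.

(b) Apply (DMM) to $U_c/\theta$ with step $\eta\theta$. By Lemma A.1(b), the initial distance is at most $r(c)$. For $j\ge K$ we obtain
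$$W_2^2(\operatorname{law}X_j',\pi_c)\le e^{-\ell}r(c)^2+2\varepsilon^2\theta d/\gamma\le2\varepsilon^2r(c)^2 .$$
Therefore $|\mathbb EX_j'-m(c)|\le\sqrt2\,\varepsilon r(c)$. By Lemma A.1(a), also $\|X_j'-m(c)\|\le\sqrt{\theta N(\gamma)/\gamma}+\sqrt2\,\varepsilon r(c)$. Average over $j$ and add the coupling error.

(c) Let $q$ minimise $U_c$ and put $D_j=\|X_j-q\|^2$. Strong convexity, the bound $|\nabla U_c|^2\le2(L+\gamma)(U_c-U_c(q))$, and $\eta(L+\gamma)\le1/2$ give
$$D_{j+1}\le(1-\eta\gamma)D_j-\eta\,\mathbb E[U_c(X_j)-U_c(q)]+8\eta\theta d .$$
Thus $D_K\le\varepsilon^2|c-q|^2+8\theta d/\gamma$. Summing over $K\le j<2K$ and using convexity,
$$\mathbb EU_c(\bar X)-U_c(q)\le\frac{D_K}{\eta K}+8\theta d\le\frac\gamma2|c-q|^2+16\theta d\le U_c(q)-f^*+16\theta d .$$
Finish with $f\le U_c$, $U_c(q)\le\mathbb E_{\pi_c}U_c$ and Lemma A.1(c). ∎

### A.3 One stage, then all stages

Fix a stage and condition on its starting point $x$. Subscripts $1$ and $2$ on $\theta$, $m$ and $r$ refer to the cold and hot chains. From now on, $F$ belongs to the cold chain and $\Psi$ to the hot chain. Until $c_0$ is fixed in Step 4, the constants $C$ do not depend on it. Put
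$$N=N(\gamma_2),\qquad D=|x-x^*|,\qquad\phi=\frac{s^2}{\mu^2}\Big(\frac N{n\ell}+\frac d{n^2}\Big),\qquad R^2=D^2+\phi .$$
Substituting $\theta_i=s^2/\gamma_i$ shows that
$$\max\Big\{\frac{\theta_1d}\mu,\ \frac{\ell\,\theta_2d}{\gamma_2},\ \frac{n^3\theta_1N}{\gamma_1\ell},\ \frac{n\theta_2N}{\gamma_2}\Big\}\le\phi .\tag{2}$$

**Step 1: The comparator.** Let $c^*$ minimise $F$, so that $m_1(c^*)=c^*$. Lemma A.1(c) and Jensen's inequality give $f(c^*)-f^*\le2\mu\phi$. Hence $|c^*-x^*|^2\le4\phi$.

Write $z_t=m_2(p_t)=\nabla\Psi(p_t)$. By Lemma A.1(b), $|z_0-x^*|^2\le D^2+2\phi$. Define
$$u=c^*+\frac{z_0-c^*}J,\qquad V(p)=\sup_{p'}\big\{\Psi(p)-\Psi(p')-\langle p-p',u\rangle\big\}.$$
Then $|u-x^*|\le CR$. Apply Lemma A.1(d) with $v=c^*$ and $\delta=1/J$. Since $\log J\le\ell$,
$$V(p_0)\le D^2+7\phi .\tag{3}$$
So $V$ is finite. It is convex and $1$-smooth, has infimum zero, and has gradient $\nabla\Psi-u$. Consequently
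$$|z_t-u|^2\le2V(p_t).\tag{4}$$

Let $a_t=t/(8\gamma_1)$ and $A_t=\sum_{j\le t}a_j=t(t+1)/(16\gamma_1)$. Then $\alpha_t=a_t/A_t$ and $A_J\ge64/\mu$. Smoothness of $F$ gives
$$A_J\big(F(u)-F^*\big)\le\tfrac1{16}|z_0-c^*|^2\le\tfrac18D^2+\phi .\tag{5}$$

**Step 2: Per-step recursion.** Let $g_t=\nabla F(y_t)$. We have $w_t-y_t=\alpha_t(Z_t-Z_{t-1})$ and $\gamma_1A_t\alpha_t^2/2\le1/8$. Smoothness and then convexity give
$$\begin{aligned}
A_tF(w_t)&\le A_t\big[F(y_t)+\langle g_t,w_t-y_t\rangle\big]+\tfrac18|Z_t-Z_{t-1}|^2\\
&\le A_{t-1}F(w_{t-1})+a_tF(u)+a_t\langle g_t,Z_t-u\rangle+\tfrac18|Z_t-Z_{t-1}|^2 .
\end{aligned}$$

Using Lemma A.2 conditionally on the past, write the cold output as $m_1(y_t)+\zeta_t+e_t$. Then
$$p_t=p_{t-1}-a_tg_t+\tfrac t8(\zeta_t+e_t).$$
Since $V$ is convex and $1$-smooth,
$$V(p_t)-V(p_{t-1})\le\langle p_t-p_{t-1},z_t-u\rangle-\tfrac12|z_t-z_{t-1}|^2 .$$
Add the two inequalities and use
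$$|Z_t-Z_{t-1}|^2\le3\big(|z_t-z_{t-1}|^2+|Z_t-z_t|^2+|Z_{t-1}-z_{t-1}|^2\big).$$
The potential $\mathcal E_t=A_t(F(w_t)-F(u))+V(p_t)$ then satisfies
$$\mathcal E_t-\mathcal E_{t-1}\le
\underbrace{a_t\langle g_t,Z_t-z_t\rangle}_{\mathrm{(I)}}
+\underbrace{\tfrac t8\langle\zeta_t+e_t,z_t-u\rangle}_{\mathrm{(II)}}
+\underbrace{\tfrac38\big(|Z_t-z_t|^2+|Z_{t-1}-z_{t-1}|^2\big)}_{\mathrm{(III)}} .$$

**Step 3: Taking expectations.** Let
$$S=R+\max_{0\le t\le J}\|Z_t-x^*\|+\max_{0\le t\le J}\|z_t-x^*\| .$$
This is finite, by Lemma A.2(b) and induction over the calls.

Each $y_t$ is a deterministic convex combination of the $Z_j$, so $\|r_1(y_t)\|\le CS$. Lemma A.1(b), Lemma A.2 with $\varphi=|\cdot|^2$, and (2) give
$$\|a_tg_t\|=\tfrac t8\|y_t-m_1(y_t)\|\le CnS,\qquad\|e_t\|\le C\varepsilon S,\qquad\|\zeta_t\|\le CS/n .$$
Summing the increments of $p_t$ gives $\|r_2(p_t)\|\le Cn^2S$.

*Term (I).* Condition on everything before the hot call. By Lemma A.2, the mean of $Z_t-z_t$ has length at most $3\varepsilon r_2(p_t)$. Hence $\mathbb E\,\mathrm{(I)}\le C\varepsilon n^3S^2$.

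*Term (II).* Put $h=t/8$, $\bar p=p_{t-1}-a_tg_t$ and $\tilde z=\nabla\Psi(\bar p+h\zeta_t)$. By convexity,
$$h\langle\zeta_t,\tilde z\rangle\le\Psi(\bar p+2h\zeta_t)-\Psi(\bar p+h\zeta_t).$$
Condition on everything before the cold call, which fixes $\bar p$. Jensen's inequality gives $\mathbb E\Psi(\bar p+h\zeta_t)\ge\Psi(\bar p)$. Apply Lemma A.2(a) to $\varphi=\Psi(\bar p+2h\,\cdot)$, whose Hessian has trace at most $4h^2N$. With (2), this gives
$$\mathbb E\,h\langle\zeta_t,\tilde z-u\rangle\le\frac{20h^2\theta_1N}{\gamma_1\ell}\le\frac{C\phi}n .$$
This is where $N$ replaces $d$. Since $|z_t-\tilde z|\le h|e_t|$, the rest of (II) has expectation at most
$$h^2\|\zeta_t\|\|e_t\|+h\|e_t\|\|z_t-u\|\le C\varepsilon nS^2 .$$

*Term (III).* Lemma A.2(b) and (2) give, for $0\le t\le J$,
$$\|Z_t-z_t\|^2\le2\phi/n+C\varepsilon^2n^4S^2 .\tag{6}$$

As $\varepsilon=c_0n^{-4}$, each of the three terms has expectation at most $C(\phi+c_0S^2)/n$.

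**Step 4: Contraction of one stage.** Sum over at most $J=32n$ steps and use (3) and (5). For all $0\le t\le J$,
$$A_t\,\mathbb E[F(w_t)-F^*]+\mathbb EV(p_t)\le\tfrac98D^2+C\phi+Cc_0S^2 .\tag{7}$$
Both terms on the left are nonnegative. So (4), (6) and (7) imply $S^2\le CR^2+Cc_0S^2$, and hence $S^2\le CR^2$ for small $c_0$. Fix the universal constant $c_0$ so that, in addition, the last term of (7) is at most $\frac78R^2$. Then
$$\mathbb E[F(w_J)-F^*]\le\frac\mu{64}\big(2D^2+C\phi\big).$$
By Lemma A.2(c) and (2), the output $x^+$ of the stage satisfies
$$\mathbb Ef(x^+)-f^*\le\frac\mu8D^2+C\mu\phi\le\frac14\big(f(x)-f^*\big)+C\mu\phi .$$

**Step 5: The floor.** In stage $i$,
$$\mu\phi=520\,i^2\,\frac{\sigma^2}{\mu T}\Big(N(n\ell\mu)+\frac{d\ell}n\Big).$$
The $i-1$ later stages multiply this contribution by $4^{-(i-1)}$, and $\sum_{i\ge1}i^24^{-(i-1)}<3$. Finally, $\log n\le\ell\le C\log n$, so Remark 3.2 gives $N(n\ell\mu)\le CN(\mu n\log n)$. The same bound on $\ell$ gives $Q\le Cb_0\kappa n^{10}$. The query count was checked in Section 5.4. ∎

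## Appendix B: Complete Proof of Theorem 5.1

**Step 1: The loss.** Put $\Delta=(d-1)\sigma^2/(2800\mu T)$. Use coordinates $(y,z)=M^{1/2}x/\sqrt\Delta\in\mathbb R\times\mathbb R^{d-1}$, and define
$$f=\Delta\Big[y^2+|z|^2-\tfrac12\psi(y,z)\Big],\qquad\psi(y,z)=\sin(y)\,e^{-|z|^2/2}.$$
The block-diagonal and off-diagonal parts of $\nabla^2\psi$ each have operator norm at most $1$. Therefore $H=M^{1/2}(2I-\frac12\nabla^2\psi)M^{1/2}$ lies between $M$ and $3M$.

We have $f(0)=0$ and $f\ge\Delta(y^2-|y|/2)\ge-\Delta/16$, which bounds the initial error. Evaluating at $(1/4,0)$ gives $f^*\le-0.06\Delta$.

**Step 2: The dynamics.** Under (G), within-batch differences do not depend on the iterates, and they are independent of the batch-mean noises. Condition on these differences and on the auxiliary randomness. The steps $\eta_t$ and the output weights are then deterministic.

Let $b_t$ be the batch sizes, $h_t=3\lambda\eta_t\le1/2$ and $B_t=e^{-|z_t|^2/2}$. The updates are
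$$y_{t+1}=(1-2\mu\eta_t)y_t+\tfrac12\mu\eta_t\cos(y_t)B_t+\text{centred noise},$$
$$z_{t+1}=\big[1-\lambda\eta_t(2+\tfrac12\sin(y_t)B_t)\big]z_t+\sqrt{\varsigma_t}\,G_t,\qquad\varsigma_t=\frac{h_t^2\sigma^2}{9\lambda\Delta b_t},$$
with $G_t$ standard Gaussian. The first gives
$$|\mathbb Ey_t|\le\frac\mu{6\lambda}\sum_jh_j\,\mathbb EB_j .\tag{8}$$

**Step 3: Noise hides the slope.** Let $v_0=0$ and $v_{t+1}=(1-h_t)^2v_t+\varsigma_t$. The factor multiplying $z_t$ lies in $[1-h_t,1]$. For every $a\ge0$, a Gaussian integral therefore gives
$$\mathbb Ee^{-a|z_{t+1}|^2/2}\le(1+a\varsigma_t)^{-(d-1)/2}\,\mathbb E\exp\Big(-\frac{a(1-h_t)^2}{1+a\varsigma_t}\cdot\frac{|z_t|^2}2\Big).$$
By induction, $\mathbb Ee^{-a|z_t|^2/2}\le(1+av_t)^{-(d-1)/2}$ for all $a\ge0$. Since $d\ge3$, Bernoulli's inequality gives
$$\mathbb EB_t\le P_t:=\frac1{1+(d-1)v_t/2}.$$

Put $\omega_t=(d-1)\sigma^2/(18\lambda\Delta b_t)$, so that $1/P_{t+1}\ge(1-h_t)^2/P_t+\omega_th_t^2$. We claim that
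$$h_tP_t\le P_t-P_{t+1}+28/\omega_t .\tag{9}$$

- If $\omega_th_tP_t>4$, then $P_{t+1}\le P_t/(1+2h_t)\le(1-h_t)P_t$, which gives (9).
- Otherwise, $P_{t+1}\le P_t/(1-h_t)^2\le(1+6h_t)P_t$. Hence $h_tP_t+P_{t+1}-P_t\le7h_tP_t\le28/\omega_t$.

**Step 4: The floor.** Summing (9) and using $\sum_tb_t\le T$ gives $\sum_th_tP_t\le1+0.18\lambda/\mu$. By (8), every iterate satisfies $|\mathbb Ey_t|\le1/36+0.03<0.06$. The same bound holds for any convex combination of the iterates.

Since $f$ is convex and $f\ge-\Delta|y|/2$,
$$\mathbb Ef(\hat x)-f^*\ge f(\mathbb E\hat x)-f^*\ge0.03\Delta\ge10^{-5}\,\frac{(d-1)\sigma^2}{\mu T}.$$
Removing the conditioning completes the proof. ∎
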